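# Long chords of isotropic random sets: minimax risk and the shape of the window

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how well the length weighted chord length distribution of a planar random set can be estimated near the diameter of the observation window. The set is assumed only to be closed, stationary and isotropic, with area fraction bounded below. It is observed in $n$ independent copies through a convex window of diameter one. The minimax mean square error at length $1-\delta$ is of exact order $\min\{1,\kappa/n\}$, uniformly in $n$ and $0<\delta\le1/16$, where $\kappa=\delta^{-1}$ for polygons, $\kappa=\delta^{-1/2}\log(1/\delta)$ for the disc, and $\kappa=\delta^{-1/2}$ for every other window of constant width with a $C^4$ support function. No convex window improves on the last order. Thus the disc loses an unbounded factor to slightly deformed windows of smaller area. The logarithm is that of the Kakeya problem, and the lower bounds hold already for the voids of Boolean models with non-convex grains.

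*Mathematics Subject Classification:* 62M30, 62C20, 60D05, 42B25.

*Keywords and Phrases:* chord length distribution, edge effects, minimax lower bound, Kakeya set, constant width.

## 1 Introduction

Suppose that $n$ independent copies of a stationary random closed set $\Xi\subset\mathbb R^2$ are seen through a window $B$. We wish to estimate the chord length distribution (CLD), that is, the probability $L(x)$ that the chord through a typical point of $\Xi$ has length at most $x$. Long chords rarely fit in the window, so the problem becomes harder as $x$ grows.

Hansen and van Zwet (2000) take $B=[0,\tau]\times[0,1]$ and use the horizontal chords, censored or not. They put no restriction on $L$. One merit of their estimator is its range: it covers all $x<\tau$, whereas the reduced sample estimator stops at $\tau/2$. If $\Xi$ is isotropic, as in their simulations, chords of all directions have the same distribution, and the range extends to the diameter of $B$. We ask how much accuracy can be had at the end of this range, by any method which uses the complete images.

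Work on related problems has concentrated on particular estimators. Hansen et al. (1996) treat the linear contact distribution by Kaplan–Meier methods. For the line segment problem of Laslett (1982), consistency and efficiency of likelihood estimators are studied by Wijers (1995), van der Laan (1996) and van Zwet (2004), and Pawlas and Zikmundová (2019) compare several methods by simulation. Efficiency results for independent segments do not transfer to the chords of a random set, which may depend on each other strongly, even across directions. Mastrilli (2025) proves minimax bounds for second order characteristics of point processes in a growing window. We know of no earlier minimax bound for the CLD of an isotropic set.

The answer depends on the shape of $B$. Let $B$ be convex with diameter one, let $x=1-\delta$ with $0<\delta\le1/16$, and suppose that the area fraction of $\Xi$ is bounded below. We prove that the minimax mean square error has exact order $\min\{1,\kappa/n\}$, with $\kappa$ as follows.

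| Window | $\kappa$ |
|---|---|
| polygon, or ellipse other than the disc | $\delta^{-1}$ |
| disc | $\delta^{-1/2}\log(1/\delta)$ |
| any other set of constant width with $C^4$ support function | $\delta^{-1/2}$ |

The last order is the best possible for any convex window. The disc does not attain it, although it has the largest area among sets of its diameter and shares the symmetry of the model.

The reason is geometric. A disc contains a given chord of length $1-\delta$ only if its centre lies in a lens of size about $\delta\times\sqrt\delta$, perpendicular to the chord. A random set can place its chords so that the lenses for different directions overlap like the tubes of a Kakeya set. The disc then sees many long chords at once, but seldom sees any. In a non-circular window of constant width the midpoints of the diameters move with the direction. When the boundary is smooth, this prevents the overlap from occurring for most orientations of the window.

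Several tools are borrowed. The lower bounds use Le Cam's two point method (see Tsybakov, 2009), the Venetian blinds behind the prescribed projection theorem of Falconer (1986), and the quantitative Kakeya construction of Keich (1999). The estimators sample a chord by an associated point, as in Miles (1974), and average over directions, as in Ripley (1976). Their variances are bounded by the overlap argument of Córdoba (1977) and by an oscillatory integral argument in the manner of Hörmander (1973). What is new is the reduction of the statistical problem to a packing problem for chords, the resulting rates, and the removal of the logarithm by a change of window.

Section 2 contains the definitions and the main result. Section 3 reviews the two geometric constructions, with proofs. We prove the lower bounds in section 4 and give matching estimators in section 5. Section 6 has examples and comments on the scope of the result.

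## 2 The chord length distribution of an isotropic set

Write $u_\varphi=(\cos\varphi,\sin\varphi)$ and $v_\varphi=(-\sin\varphi,\cos\varphi)$. Let $O_\theta$ be the rotation by $\theta$, and $D(y,r)$ the closed disc with centre $y$ and radius $r$. Both length and area are denoted by $|\cdot|$.

A *window* is a compact convex set $B$ of diameter one with non-empty interior. Its support function is $h_B(\varphi)=\max_{z\in B}z\cdot u_\varphi$, and its width is $w(\varphi)=h_B(\varphi)+h_B(\varphi+\pi)\le1$. The proportion of directions in which the width is nearly maximal is

$$\omega(t)=\frac1{2\pi}\,\bigl|\{\varphi\in[0,2\pi):w(\varphi)>1-t\}\bigr|,\qquad t>0. \tag{2.1}$$

For $z\in\Xi$, the chord $\xi_\varphi(z)$ is the component of $\Xi\cap(z+\mathbb Ru_\varphi)$ containing $z$. Fix $p_0\in(0,1)$. Our model $\mathcal P$ consists of the laws of all stationary isotropic random closed sets with $p=P(0\in\Xi)\ge p_0$. For such a set,

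$$L(x)=P\bigl(|\xi_\varphi(0)|\le x\mid 0\in\Xi\bigr)$$

does not depend on $\varphi$. It is the length weighted CLD of Hansen and van Zwet (2000, formula (2.2)).

Throughout, $x=1-\delta$ and $0<\delta\le1/16$. The minimax risk is

$$R_n(B,\delta)=\inf_{\hat L}\ \sup_{P\in\mathcal P}E\bigl(\hat L-L(x)\bigr)^2, \tag{2.2}$$

where $\hat L$ ranges over all measurable functions of the independent observations $\Xi_1\cap B,\dots,\Xi_n\cap B$. Positive constants $c$ and $C$ may depend on $B$ and $p_0$, but not on $n$ or $\delta$. We say that $B$ has *rate* $\kappa(\delta)$ if, for all $n\ge1$ and $0<\delta\le1/16$,

$$c\min\{1,\kappa(\delta)/n\}\le R_n(B,\delta)\le C\min\{1,\kappa(\delta)/n\}.$$

**Proposition 1.**

1. *There is an absolute constant $c_0>0$ such that for every window*
$$c_0\min\Bigl\{1,\frac{1}{n\sqrt\delta\,\omega(8\delta)}\Bigr\}\le R_n(B,\delta)\le\frac C{n\delta}. \tag{2.3}$$
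*In particular, $R_n(B,\delta)\ge c_0\min\{1,\delta^{-1/2}/n\}$.*
2. *Polygons, and ellipses other than the disc, have rate $\delta^{-1}$.*
3. *The disc has rate $\delta^{-1/2}\log(1/\delta)$.*
4. *If $w\equiv1$, $h_B\in C^4$ and $B$ is not a disc, then $B$ has rate $\delta^{-1/2}$.*
5. *If the window is a union of closed discs of a common radius $r>0$, then*
$$R_n(B,\delta)\le\frac{C\log(1/\delta)}{n\sqrt\delta\,\omega(r\delta/8)}. \tag{2.4}$$

All our estimators are built from the random measures

$$M_\varphi(A)=\bigl|\{z\in\Xi:\ |\xi_\varphi(z)|\le x,\ \text{the midpoint of }\xi_\varphi(z)\text{ lies in }A\}\bigr|. \tag{2.5}$$

The distances from $z$ to the two ends of its chord are upper semicontinuous in $(\Xi,z,\varphi)$, so these quantities are jointly measurable.

**Lemma 1.** *Let $A$ be a Borel set.*

1. *$EM_\varphi(A)=pL(x)|A|$.*
2. *$M_\varphi(D(y,r))\le2r(2r+1)$ for all $y$ and $r$.*
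3. *If $A+[-x/2,x/2]u_\varphi\subset\operatorname{int}B$, then $M_\varphi(A)$ is a function of $\Xi\cap B$.*

**Proof** Let $Y$ be the midpoint of $\xi_\varphi(0)$. By stationarity,
$$EM_\varphi(A)=\int P\bigl(0\in\Xi,\ |\xi_\varphi(0)|\le x,\ z+Y\in A\bigr)\,dz,$$
and Fubini's theorem gives the first statement. The points counted in the second statement lie in a rectangle with sides $2r$ and $2r+1$. For the third, take a chord of either $\Xi$ or $\Xi\cap B$ with direction $\varphi$, length at most $x$ and midpoint in $A$. It lies in $\operatorname{int}B$, so it is also a chord of the other set. □

## 3 Venetian blinds and Kakeya sets

Give the lines $\{z:z\cdot v_\varphi=s\}$, $0\le\varphi<\pi$, the motion invariant measure $\mu=d\varphi\,ds/\pi$. Directions of lines are read modulo $\pi$.

Let $S$ be a compact segment of positive length. Let $I=[\alpha,\beta]$, with $0<\beta-\alpha<\pi$, be an interval which does not contain the direction of $S$. The *bundle* $(S,I)$ is the set of lines which meet $S$ and have direction in $I$.

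The next lemma provides an obstacle which stops a whole bundle and is almost invisible from other directions. It is the classical Venetian blind construction; see Falconer (1986) and the account in Chang et al. (2023).

**Lemma 2.** *For every bundle $(S,I)$ and every $\varepsilon>0$ there is a finite union $V$ of open discs, lying within distance $\varepsilon$ of $S$, with the following properties. Every line of the bundle meets $V$. The lines which meet $V$ and have direction outside $I$ have measure less than $\varepsilon$.*

**Proof** Write $S=[z,z+e_0]$, where the argument of $e_0$ lies in $(\beta,\alpha+\pi)$. Then $e_0\cdot v_\varphi>0$ for $\varphi\in I$.

Fix a small $\eta>0$. Starting at $e_0$, move in the direction $u_\beta$ until the argument is below $\beta+\eta$. Then move in the direction $-u_\alpha$ until it exceeds $\alpha+\pi-\eta$. Along this path $e\cdot v_\varphi$ is nondecreasing for every $\varphi\in I$. Choose successive points $e_0,\dots,e_d$ on the path so that each point of the path is within $\eta$ of one of them. Then

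$$\min_j|e_j\cdot v_\varphi|\le\eta\qquad\text{for }\beta+\eta\le\varphi\le\alpha+\pi-\eta. \tag{3.1}$$

Fix a large integer $k$. We define sets $E_j$, each a union of $k^j$ translates of $[0,k^{-j}e_j]$, starting with $E_0=S$. To obtain $E_{j+1}$, cut each segment of $E_j$ into $k$ equal pieces, and replace each piece $[y,y+k^{-j-1}e_j]$ by $[y,y+k^{-j-1}e_{j+1}]$.

Let $\pi_\varphi(y)=y\cdot v_\varphi$. For $\varphi\in I$ the projection of a new segment contains that of the piece it replaces. Hence every line of the bundle meets $E_d$.

Each new segment is within $k^{-j-1}|e_{j+1}|$ of its parent, and $\pi_\varphi E_j$ is a union of $k^j$ intervals. So $|\pi_\varphi E_{j+1}|\le|\pi_\varphi E_j|+2|e_{j+1}|/k$ for all $\varphi$. With $W=\sum_j|e_j|$, the set $E_d$ therefore lies within $W/k$ of $S$, and
$$|\pi_\varphi E_d|\le\min_j|e_j\cdot v_\varphi|+2W/k.$$
By (3.1), the lines meeting $E_d$ with direction outside $I$ have measure at most $\eta+2\eta|S|/\pi+2W/k$. Choose first $\eta$ small and then $k$ large.

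Finally, cover $E_d$ by finitely many open discs of radius $r$ centred on it. This increases each projection by at most $2rk^d$, so a small enough $r$ completes the construction. □

The second construction is that of Keich (1999). Let $N=2^k$. For a slope $s=\sum_{i=1}^k\epsilon_i2^{-i}$ with $\epsilon_i\in\{0,1\}$, define the line

$$y_s(t)=\sum_{i=1}^k\epsilon_i2^{-i}(t-i/k). \tag{3.2}$$

**Lemma 3.** *The set $K=\{(t,y):0\le t\le1,\ |y-y_s(t)|\le1/N\text{ for some }s\}$ has area at most $4/k$.*

**Proof** Let $(j-1)/k\le t\le j/k$. The terms of (3.2) with $i\ge j$ have a sum in $[-4\cdot2^{-j}/k,\,0]$. The sum of the other terms takes at most $2^{j-1}$ values. Thus the section of $K$ at $t$ has length at most $2/k+2^j/N$. Integrate over $t$. □

## 4 A lower bound for all estimators

Give the rigid motions $g:z\mapsto y+O_\theta z$ the Haar measure $dg=dy\,d\theta/2\pi$, which is invariant under inversion. Put $B^+=B+D(0,\delta)$. The next result says that estimation is hard whenever many segments of length $x$ can be arranged so that few placements of the window contain any of them.

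**Proposition 2.** *Let $(S_i,I_i)$, $1\le i\le q$, be bundles with $\mu$-null pairwise intersections and total measure $a$. Let $Q$ be the measure of the set of motions $g$ such that $gB^+$ contains both points $z\pm\frac x2u_\varphi$ for some $i$, $z\in S_i$ and $\varphi\in I_i$. Then*

$$R_n(B,\delta)\ge2^{-13}\min\Bigl\{1,\frac a{nQ}\Bigr\}. \tag{4.1}$$

*This remains true if the supremum in (2.2) is restricted to complements of isotropic Boolean models whose grains are finite unions of open discs.*

**Proof** Subdividing the bundles changes neither $a$ nor $Q$. We may therefore assume $|S_i|\le\delta/4$ and $|I_i|\le\delta/4$. The bundles, $n$ and $\delta$ now stay fixed while an auxiliary parameter $\eta$ tends to zero. In this proof only, constants in $O(\cdot)$ may depend on these fixed quantities.

*The models.* Cut each $I_i$ into $O(1/\eta)$ intervals $I_{ik}$ of length at most $\eta$. Choose a unit vector $u_{ik}$ with angle in $I_{ik}$. Let $V_{ik}$ be given by Lemma 2 for $(S_i,I_{ik})$ and $\varepsilon=\eta^2$.

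Take independent variables $U_1,\dots,U_q$, uniform on $[0,\delta/4]$, and an independent sign $\sigma$ with $P(\sigma=1)=\vartheta$. The grain $G$ is the union of all the left and right blinds

$$V_{ik}^-=V_{ik}+\Bigl(U_i-\frac x2\Bigr)u_{ik},\qquad V_{ik}^+=V_{ik}+\Bigl(U_i+\sigma\sqrt\eta+\frac x2\Bigr)u_{ik}. \tag{4.2}$$

All these grains lie in a bounded set which does not depend on $\eta$.

Take a Poisson process of motions $g$ with intensity $\lambda\,dg$, where $\lambda=1/a$, and attach to each an independent copy of $G$. Let $\Xi$ be the complement of the union of the sets $gG$. It is closed, stationary and isotropic. We shall compare $\vartheta=1/2$ with $\vartheta=1/2+t$, where

$$t=\tfrac14\min\{1,(n\lambda Q)^{-1/2}\}. \tag{4.3}$$

*Line sections of the grain.* Call a line exceptional if at least one of the following holds:

- it meets some $V_{ik}^\pm$ and has direction outside $I_{ik}$;
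- it passes within $2\eta$ of an endpoint of some $S_i$;
- it belongs to two of the bundles $(S_i,I_{ik})$.

The exceptional lines have measure $O(\eta)$, uniformly in $U$ and $\sigma$.

Let $\ell$ be a non-exceptional line with direction $\varphi\in I_{ik}$. The translations in (4.2) have length at most one, so they shift projections on $v_\varphi$ by at most $\eta$. Consequently $\ell$ meets both $V_{ik}^-$ and $V_{ik}^+$ if it meets $S_i$, and it meets neither if it misses $S_i$. Thus a non-exceptional line outside the bundles misses $G$. A non-exceptional line in a bundle meets exactly one pair $V_{ik}^\pm$ and no other blind.

In the latter case $\ell$ crosses the two translates of $S_i$ at points whose distance is $(x+\sigma\sqrt\eta)(1+O(\eta))$. Its intersections with the blinds lie within $O(\eta^2)$ of these two points. Both estimates hold because the angle between $S_i$ and the directions in $I_i$ is bounded away from zero. Hence $\ell\setminus G$ has one bounded component of length

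$$x+\sigma\sqrt\eta+O(\eta). \tag{4.4}$$

The other bounded components, together with $\ell\cap G$, have total length $O(\eta^2)$.

*The value of $L(x)$.* The void probability of the Boolean model is
$$P([0,r]u_0\subset\Xi)=e^{-\lambda\Gamma(r)},\qquad \Gamma(r)=E\int\bigl|(G\cap\ell)+[0,r]u_\ell\bigr|\,\mu(d\ell),$$
where $u_\ell$ is a unit vector along $\ell$.

Given $0\in\Xi$ and the length $X$ of the chord through the origin, the origin is uniform on that chord. Hence $e^{-\lambda(\Gamma(r)-\Gamma(0))}=E(1-r/X)_+$ for $r>0$. This is the usual relation between the contact and chord length distributions (Matheron, 1975, p. 53). Subtracting $x$ times the right derivative at $x$ from the value at $x$, we get

$$1-L(x)=e^{-\lambda(\Gamma(x)-\Gamma(0))}\bigl(1+\lambda x\,\Gamma'(x+)\bigr). \tag{4.5}$$

If $G\cap\ell$ is non-empty and its bounded gaps have lengths $d_j$, the integrand in $\Gamma(r)$ equals
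$$|G\cap\ell|+r+\sum_j\min(r,d_j).$$
Its right derivative at $x$ is $1+\#\{j:d_j>x\}$. This number is uniformly bounded and dominates the right difference quotients, so we may differentiate under the integral. The exceptional lines contribute $O(\eta)$ to each of $\Gamma(0)$, $\Gamma(x)$ and $\Gamma'(x+)$. By (4.4),
$$\Gamma(0)\to0,\qquad\Gamma(x)\to2xa,\qquad\Gamma'(x+)\to a(1+\vartheta).$$

The area fraction thus tends to one, and both models belong to $\mathcal P$ for small $\eta$. By (4.5),
$$1-L(x)\to e^{-2x}(1+x+x\vartheta).$$
Since $xe^{-2x}\ge e^{-2}>1/8$, the two values of $L(x)$ differ by at least $t/8$ for small $\eta$.

*What the window shows.* Fix $z_i\in S_i$ and $\varphi_i\in I_i$, and put $z_i^\pm=z_i\pm\frac x2u_{\varphi_i}$. For small $\eta$, every point of $V_{ik}^\pm$ is within
$$\delta/4+\delta/4+\delta/8+\sqrt\eta+\eta^2<\delta$$
of $z_i^\pm$. Call $g$ *revealing* if $gz_i^-$ and $gz_i^+$ both lie in $B^+$ for some $i$. The revealing motions have measure at most $Q$, since their inverses are counted in $Q$.

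Only motions in a compact set $\mathcal G$, independent of $\eta$, can bring a grain into contact with $B$. We bound the total variation distance between the two laws of the data by recording more than is observed. We do so separately for the revealing motions and for the others in $\mathcal G$. These two parts of the Poisson process are independent.

For each revealing motion, record $(g,U,\sigma)$. Over the $n$ copies, the expected number of such motions is at most $n\lambda Q$, and only the law of the signs differs between the models. Each sign contributes at most $4t^2$ to the Kullback–Leibler divergence. By Pinsker's inequality and (4.3), the total variation distance for this part is at most $t\sqrt{2n\lambda Q}\le\sqrt2/4$.

Now let $g\in\mathcal G$ be non-revealing. If $gz_i^+\notin B^+$, then all $gV_{ik}^+$ miss $B$, and we put $\tilde U_i=U_i$. Otherwise all $gV_{ik}^-$ miss $B$, and we put $\tilde U_i=U_i+\sigma\sqrt\eta$. By (4.2), $gG\cap B$ is a function of $(g,\tilde U)$, the same function in both models. We record $(g,\tilde U)$.

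Given $g$ and $\sigma$, the law of $\tilde U$ is within total variation distance $4q\sqrt\eta/\delta$ of the law of $U$. Coupling the two models grain by grain, we see that the distance for this part is at most $8n\lambda|\mathcal G|q\sqrt\eta/\delta$, where $|\mathcal G|$ is the Haar measure of $\mathcal G$. This tends to zero.

*Conclusion.* For small $\eta$ the laws $P_0$ and $P_1$ of the data are at total variation distance at most $1/2$. Let $L_0$ and $L_1$ be the corresponding values of $L(x)$. Every estimator satisfies
$$\sum_{j=0}^1E_j(\hat L-L_j)^2\ge\frac{(L_1-L_0)^2}2\int\min(dP_0,dP_1)\ge\frac{t^2}{256}.$$
One of the two risks is therefore at least $t^2/512$, which is (4.1). □

We apply Proposition 2 to two families of bundles. The first serves for every window.

**Lemma 4.** *The bundles can be chosen so that $a\ge1/2$ and $Q\le48\sqrt\delta\,\omega(8\delta)$.*

**Proof** Let $N=\lceil\delta^{-1/2}\rceil$ and $\varphi_j=j\pi/N$. For $0\le j<N$ take
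$$S_j=[-\tfrac12,\tfrac12]v_{\varphi_j},\qquad I_j=[\varphi_j,\varphi_{j+1}].$$
Then $a=(N/\pi)\sin(\pi/N)\ge1/2$.

Suppose that $y+O_\theta B^+$ contains $z\pm\frac x2u_\varphi$ with $z\in S_j$ and $\varphi\in I_j$. Its projection on $u_{\varphi_j}$ has length $w(\varphi_j-\theta)+2\delta$. That projection must contain the interval centred at zero of length $x\cos(\pi/N)\ge1-6\delta$. Hence $y\cdot u_{\varphi_j}$ is confined to an interval of length at most $(w(\varphi_j-\theta)-1+8\delta)_+$.

By convexity $y+O_\theta B^+$ contains $z$, so $y\cdot v_{\varphi_j}$ is confined to an interval of length at most $3$. Averaging over $\theta$ and summing over $j$ gives $Q\le24N\delta\,\omega(8\delta)$. □

The second family is adapted to the disc.

**Lemma 5.** *If $B$ is the disc, the bundles can be chosen so that $a\ge1/(2\pi)$ and $Q\le C\sqrt\delta/\log(1/\delta)$.*

**Proof** Choose $N=2^k$ with $\sqrt\delta\le1/N<2\sqrt\delta$, and put $b=10/N$. For each slope $s$ in (3.2) and each $0\le j<N$ take
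$$S_{s,j}=\bigl\{b\,(t+j,\ y_s(t)):\tfrac25\le t\le\tfrac35\bigr\},\qquad I_s=\frac\pi2+\arctan\,[s,s+1/N].$$
For $\varphi=\pi/2+\arctan s'\in I_s$ we have
$$u_\varphi=\frac{(-s',1)}{\sqrt{1+s'^2}},\qquad v_\varphi=-\frac{(1,s')}{\sqrt{1+s'^2}}.$$

On $S_{s,j}$ the function $z\mapsto z\cdot(1,s')/b$ ranges over an interval of length $(1+ss')/5<1$. Changing $j$ shifts this interval by an integer. Bundles with the same $s$ are therefore disjoint, and those with different $s$ share at most one direction. The projection of $S_{s,j}$ on $v_\varphi$ has length at least $1/N$, and $|I_s|\ge1/(2N)$. There are $N^2$ bundles, so $a\ge1/(2\pi)$.

Suppose that a disc of radius $1/2+\delta$ contains $z\pm\frac x2u_\varphi$ with $z\in S_{s,j}$ and $\varphi\in I_s$. Write its centre as $z'=z+\alpha u_\varphi+\beta v_\varphi$. Then $(|\alpha|+x/2)^2+\beta^2\le(1/2+\delta)^2$, so that
$$|\alpha|\le2\delta\le2/N^2,\qquad|\beta|\le2\sqrt\delta\le2/N.$$
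It follows that $|z'-z|\le2b/5$ and
$$|(z'-z)\cdot(-s,1)|\le\sqrt2\,|\alpha|+|\beta|/N<b/N.$$
These two inequalities show that $z'\in b\,(K+(j,0))$. By Lemma 3,
$$Q\le Nb^2\cdot\frac4k=\frac{400}{Nk}\le\frac{C\sqrt\delta}{\log(1/\delta)}.\qquad\square$$

Proposition 2 and Lemma 4 give the lower bound in (2.3), and hence the lower bound in part 4 of Proposition 1. Lemma 5 gives the lower bound in part 3.

For a polygon, $w(\varphi)$ is the maximum of finitely many functions $d\cos(\varphi-\varphi_0)$ with $0\le d\le1$. For an ellipse with axes $1$ and $d<1$ we have $w(\varphi)^2=1-(1-d^2)\sin^2(\varphi-\varphi_0)$. In both cases $\omega(8\delta)\le C\sqrt\delta$, so (2.3) gives the lower bound in part 2.

## 5 Estimators which attain the bounds

Suppose that $Z\ge0$ is a function of $\Xi\cap B$ with $EZ=pL(x)$. Let $\bar Z$ be its average over the $n$ images, and let $\hat p$ be the average of $|\Xi_i\cap B|/|B|$. Define

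$$\hat L=\min\Bigl\{1,\frac{\bar Z}{\max(\hat p,p_0)}\Bigr\}. \tag{5.1}$$

Then $|\hat L-L(x)|\le(|\bar Z-pL(x)|+|\hat p-p|)/p_0$, and therefore

$$E(\hat L-L(x))^2\le\min\Bigl\{1,\frac{2(EZ^2+1)}{np_0^2}\Bigr\}. \tag{5.2}$$

It remains to find $Z$ with a small second moment.

Choose the origin and $r_0>0$ so that $D(0,2r_0)\subset B$. Then $B\subset D(0,1)$. Let $\nu_\varphi$ be the restriction of $M_\varphi$ to $D(0,2)$. By Lemma 1, for every realization,

$$\nu_\varphi(\mathbb R^2)\le20,\qquad\nu_\varphi(D(y,r))\le10r\quad\text{for all }y,r. \tag{5.3}$$

*One diameter.* Let $m+[-\frac12,\frac12]u_\varphi$ be a diameter of $B$. By convexity,

$$D(xm,r_0\delta)+[-\tfrac x2,\tfrac x2]u_\varphi=x\bigl(m+[-\tfrac12,\tfrac12]u_\varphi\bigr)+\delta D(0,r_0)\subset\operatorname{int}B. \tag{5.4}$$

By Lemma 1, $Z=M_\varphi(D(xm,r_0\delta))/(\pi r_0^2\delta^2)$ is observable, has mean $pL(x)\le1$, and is at most $C/\delta$. Hence $EZ^2\le C/\delta$. With (5.2), this completes parts 1 and 2 of Proposition 1.

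*Many directions.* Let $B$ be a union of discs of radius $r$; necessarily $r\le1/2$. For $\delta>r$, (2.4) follows from (2.3), so assume $\delta\le r$. Put
$$\Phi=\{\varphi\in[0,2\pi):w(\varphi)>1-r\delta/8\}.$$
For $\varphi\in\Phi$ let $b_\pm$ be the points of $B$ which are extreme in the directions $\pm u_\varphi$. They are unique except for countably many $\varphi$, which we ignore. We have
$$D(b_\pm\mp ru_\varphi,r)\subset B,\qquad|(b_+-b_-)\cdot v_\varphi|\le\sqrt{1-w(\varphi)^2}\le\tfrac12\sqrt{r\delta}.$$
Define the rectangle
$$T_\varphi=\frac{b_++b_-}2+\Bigl[-\frac\delta8,\frac\delta8\Bigr]u_\varphi+\Bigl[-\frac{\sqrt{r\delta}}4,\frac{\sqrt{r\delta}}4\Bigr]v_\varphi.$$

If $y\in T_\varphi$, then $y+\frac x2u_\varphi=b_+-\alpha u_\varphi+\beta v_\varphi$ with $\delta/4<\alpha<\delta$ and $\beta^2\le r\delta/4<\alpha(2r-\alpha)$. This point is interior to $D(b_+-ru_\varphi,r)$. The same argument applies at $b_-$, so $T_\varphi$ satisfies the condition in part 3 of Lemma 1. We take

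$$Z=\frac1{|\Phi|}\int_\Phi\frac{M_\varphi(T_\varphi)}{|T_\varphi|}\,d\varphi. \tag{5.5}$$

Its second moment is bounded by Córdoba's argument. By stationarity,
$$\begin{aligned}E\,M_\varphi(T_\varphi)M_\psi(T_\psi)&=\frac1\pi E\int_{D(0,1)}\nu_\varphi(z+T_\varphi)\,\nu_\psi(z+T_\psi)\,dz\\&\le\frac1\pi E\iint\bigl|(y-T_\varphi)\cap(y'-T_\psi)\bigr|\,\nu_\varphi(dy)\,\nu_\psi(dy').\end{aligned}$$
The intersection has area at most $C\delta^2/(\sqrt\delta+|\sin(\varphi-\psi)|)$. For fixed $y$ it is empty unless $y'$ lies in a certain disc of radius $C\sqrt\delta$. Using (5.3) and $|T_\varphi|=\sqrt r\,\delta^{3/2}/8$, we obtain
$$EZ^2\le\frac C{\sqrt\delta\,|\Phi|^2}\int_\Phi\int_0^{2\pi}\frac{d\psi\,d\varphi}{\sqrt\delta+|\sin(\varphi-\psi)|}\le\frac{C\log(1/\delta)}{\sqrt\delta\,|\Phi|}.$$
This proves part 5. Since $\omega\equiv1$ for the disc, it also completes part 3.

*Constant width.* Let $B$ be as in part 4. Put $f=h_B-\frac12$, so that $f(\varphi+\pi)=-f(\varphi)$. The boundary point with outer normal $u_\varphi$ is $h_B(\varphi)u_\varphi+h_B'(\varphi)v_\varphi$. Hence the diameter in direction $\varphi$ has endpoints $m(\varphi)\pm\frac12u_\varphi$, where

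$$m(\varphi)=f(\varphi)u_\varphi+f'(\varphi)v_\varphi,\qquad m'(\varphi)=\rho(\varphi)v_\varphi,\qquad\rho=f+f''\in C^2. \tag{5.6}$$

As $\rho(\varphi+\pi)=-\rho(\varphi)$, a constant $\rho$ would vanish. Then $m$ would be constant and $B$ would be a disc. So there is a closed interval $J$, with $0<|J|<\pi$, on which $|\rho'|\ge c$.

Fix a $2\pi$-periodic $C^1$ function $\chi\ge0$ which vanishes outside $J+2\pi\mathbb Z$ and has integral one over a period. Define

$$Z=\int_0^{2\pi}\chi(\varphi)\,\frac{M_\varphi\bigl(D(xm(\varphi),r_0\delta)\bigr)}{\pi r_0^2\delta^2}\,d\varphi. \tag{5.7}$$

By (5.4) and Lemma 1, $Z$ is observable and has mean $pL(x)$. The gain over the disc comes from the following estimate.

**Lemma 6.** *For all $\zeta\in\mathbb R^2$ and all $g\in L^2[0,2\pi]$,*
$$\int_0^{2\pi}\Bigl|\int_0^{2\pi}\chi(\psi-\theta)\,e^{i\zeta\cdot O_\theta m(\psi-\theta)}g(\psi)\,d\psi\Bigr|^2d\theta\le\frac C{\sqrt{1+|\zeta|}}\int_0^{2\pi}|g(\psi)|^2d\psi.$$

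**Proof** Extend $g$ periodically. After shifting $\psi$ and $\theta$ by the same angle, we may assume $\zeta=|\zeta|u_0$. By splitting $g$ in two, we may also assume that it is supported in $[0,\pi]$ or in $[\pi,2\pi]$. The two cases are alike, and we take the first.

The left side equals $\iint g(\psi)\overline{g(\psi')}\,\mathcal K(\psi,\psi')\,d\psi\,d\psi'$, where
$$\mathcal K(\psi,\psi')=\int_0^{2\pi}\chi(\psi-\theta)\chi(\psi'-\theta)\,e^{i|\zeta|\Psi(\theta)}\,d\theta$$
and, by (5.6),
$$\Psi(\theta)=u_0\cdot O_\theta\bigl(m(\psi-\theta)-m(\psi'-\theta)\bigr)=-\int_{\psi'}^\psi\rho(s-\theta)\sin s\,ds.$$

Put $\Delta=|\cos\psi-\cos\psi'|$. On the support of the amplitude, $\psi-\theta$ and $\psi'-\theta$ lie in the same translate of $J$, because $|\psi-\psi'|\le\pi$ and $|J|<\pi$. So does $s-\theta$ for every $s$ between $\psi'$ and $\psi$. Neither $\rho'(s-\theta)$ nor $\sin s$ changes sign in this range. Therefore
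$$|\Psi'(\theta)|\ge c\Delta,\qquad|\Psi''(\theta)|\le C\Delta.$$

One integration by parts gives $|\mathcal K|\le C/(|\zeta|\Delta)$, and trivially $|\mathcal K|\le C$. For $\psi,\psi'\in[0,\pi]$ we have
$$\Delta\ge2\sin^2\frac{\psi-\psi'}2\ge\frac2{\pi^2}(\psi-\psi')^2.$$
Thus $|\mathcal K(\psi,\psi')|\le C/(1+|\zeta|(\psi-\psi')^2)$. The integral of this bound in either variable is at most $C(1+|\zeta|)^{-1/2}$, and Schur's test finishes the proof. □

**Lemma 7.** *The statistic (5.7) satisfies $EZ^2\le C\delta^{-1/2}$.*

**Proof** Let $\gamma$ be the uniform probability density on $D(0,r_0\delta)$, and set
$$F(z,\theta)=\int_0^{2\pi}\chi(\psi-\theta)\,(\nu_\psi*\gamma)\bigl(z+xO_\theta m(\psi-\theta)\bigr)\,d\psi.$$
For $|z|\le1$ this is the statistic (5.7) computed from $O_{-\theta}(\Xi-z)$. By stationarity and isotropy it has the same law as $Z$. Hence
$$EZ^2\le\frac1{2\pi^2}\,E\int_0^{2\pi}\!\int_{\mathbb R^2}F(z,\theta)^2\,dz\,d\theta.$$

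We bound the double integral for every realization. The Fourier transform of $F$ in $z$ is
$$\hat\gamma(\zeta)\int_0^{2\pi}\chi(\psi-\theta)\,e^{ix\zeta\cdot O_\theta m(\psi-\theta)}\,\hat\nu_\psi(\zeta)\,d\psi,$$
and $|\hat\gamma(\zeta)|\le C/(1+\delta|\zeta|)$. Plancherel's theorem and Lemma 6, applied at $x\zeta$, give

$$\iint F^2\,dz\,d\theta\le C\int_0^{2\pi}\!\int_{\mathbb R^2}\frac{|\hat\nu_\psi(\zeta)|^2}{(1+\delta|\zeta|)^2\sqrt{1+|\zeta|}}\,d\zeta\,d\psi. \tag{5.8}$$

For $j\ge0$ let $\gamma_j$ be the uniform probability density on $D(0,2^{-j})$. Then $\hat\gamma_j(\zeta)\ge\cos1$ for $|\zeta|\le2^j$. So by (5.3),
$$\int_{|\zeta|\le2^j}|\hat\nu_\psi|^2\,d\zeta\le C\|\nu_\psi*\gamma_j\|_2^2\le C\|\nu_\psi*\gamma_j\|_1\,\|\nu_\psi*\gamma_j\|_\infty\le C2^j.$$
Splitting (5.8) into dyadic annuli, we find that it is at most
$$C\sum_{j\ge0}\frac{2^{j/2}}{(1+\delta2^j)^2}\le C\delta^{-1/2}.\qquad\square$$

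Lemma 7 and (5.2) give the upper bound in part 4. Proposition 1 is now proved.

## 6 Example: a rounded triangle

For $0<\varepsilon\le1/16$, the function
$$h_B(\varphi)=\tfrac12+\varepsilon\cos3\varphi$$
is the support function of a rounded triangle of constant width one. Its area is $\pi/4-4\pi\varepsilon^2$, which is less than that of the disc. Yet by Proposition 1, for each fixed $\varepsilon$ and all $n\ge\delta^{-1/2}\log(1/\delta)$,
$$c\log(1/\delta)\le\frac{R_n(\text{disc},\delta)}{R_n(B,\delta)}\le C\log(1/\delta).$$

The rates also say how close to the diameter one can go with $n$ images. For a sequence $0<\delta_n\le1/16$, the minimax risk for $L(1-\delta_n)$ tends to zero if and only if

- $n\delta_n\to\infty$, for a rectangle;
- $n^2\delta_n/(\log n)^2\to\infty$, for the disc;
- $n^2\delta_n\to\infty$, for the rounded triangle.

The last condition is necessary for every window. After rescaling, the first case covers the window $[0,\tau]\times[0,1]$ of Hansen and van Zwet (2000), whose diameter is $\sqrt{1+\tau^2}$.

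Intermediate exponents occur as well. Take $h_B(\varphi)=\frac12(1-\varepsilon\sin^{2k}\varphi)$, where $k\ge2$ is an integer and $\varepsilon>0$ is so small that $h_B+h_B''>0$. This window is a union of discs of a common radius, and $\omega(t)$ has order $t^{1/(2k)}$ for small $t$. By (2.3) and (2.4), the risk has order $\min\{1,\delta^{-(k+1)/(2k)}/n\}$, up to a factor of at most $\log(1/\delta)$.

These results concern the risk at one length in the unrestricted model. The sets constructed in section 4 have very intricate boundaries, and their CLDs rise steeply near $x$. The lower bounds do not exclude faster rates under a fixed bound on the specific perimeter or on the density of $L$. Nor do we determine the rate of the Reuleaux triangle, which has constant width but fails the smoothness assumption of part 4.

## References

A. Chang, A. McDonald and K. Taylor (2023). Prescribed projections and efficient coverings by curves in the plane. arXiv:2310.08776.

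A. Córdoba (1977). The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* **99** 1–22.

K.J. Falconer (1986). Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc. (3)* **53** 48–64.

M.B. Hansen, R.D. Gill and A.J. Baddeley (1996). Kaplan–Meier type estimators for linear contact distributions. *Scand. J. Statist.* **23** 129–155.

M.B. Hansen and E.W. van Zwet (2000). Nonparametric estimation of the chord length distribution. MaPhySto report MPS-RR 2000-8; later published in *Adv. in Appl. Probab.*

L. Hörmander (1973). Oscillatory integrals and multipliers on $FL^p$. *Ark. Mat.* **11** 1–11.

U. Keich (1999). On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$. *Bull. London Math. Soc.* **31** 213–221.

M.J. van der Laan (1996). Efficiency of the NPMLE in the line-segment problem. *Scand. J. Statist.* **23** 527–550.

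G.M. Laslett (1982). The survival curve under monotone density constraints with applications to two-dimensional line segment processes. *Biometrika* **69** 153–160.

G. Mastrilli (2025). Minimax estimation of the structure factor of spatial point processes. arXiv:2511.14551.

G. Matheron (1975). *Random Sets and Integral Geometry.* Wiley, New York.

R.E. Miles (1974). On the elimination of edge effects in planar sampling. In: *Stochastic Geometry*, E.F. Harding and D.G. Kendall (editors). Wiley, London.

Z. Pawlas and M. Zikmundová (2019). A comparison of nonparametric estimators for length distribution in line segment processes. *Image Anal. Stereol.* **38** 121–130.

B.D. Ripley (1976). The second-order analysis of stationary point processes. *J. Appl. Probab.* **13** 255–266.

A.B. Tsybakov (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

B.J. Wijers (1995). Consistent non-parametric estimation for a one-dimensional line segment process observed in an interval. *Scand. J. Statist.* **22** 335–360.

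E.W. van Zwet (2004). Laslett's line segment problem. *Bernoulli* **10** 377–396.
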